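# Nearly Optimal PAC Learning is Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how close a polynomial-time PAC learner can come to the best learner for the class at hand. The class is given by its full truth table, and the learner may be randomized and may output any hypothesis. The one-inclusion algorithm is known to have expected error within a factor $e$ of the optimum. We prove that, under the randomized Exponential Time Hypothesis, no polynomial-time algorithm attains a smaller factor.

When learners are compared by the number of examples they need, no constant factor is attainable. For error $1/2-\gamma$ with small $\gamma$, the best factor is $\Theta(1/\gamma)$. When $\gamma$ may depend on the class, an efficient learner can need $m^{1.04}$ examples where $m$ suffice. Both results come from one reduction, in which the points of the class are the shares of a zero-knowledge proof.

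## 1 Introduction

A learner receives random examples of an unknown Boolean function and must predict its value at a further random point. In Valiant's PAC model [Val84], the function belongs to a known class and the distribution is arbitrary. Once the class and the number of examples are fixed, some prediction rule has the smallest worst-case expected error. We ask how well an efficient algorithm can compete with this rule when it is handed the entire truth table of the class.

Frances and Litman [FL98] studied the corresponding question for the Mistake Bound model [Lit88]. They showed that an exactly optimal learner can be used to compute the VC-dimension, and so is unlikely to run in polynomial time. The VC-dimension was later shown to be hard even to approximate [MR17, Man23]. These results give no lower bound for PAC learners, which need not compute the dimension. A scan of the table finds a consistent hypothesis, and for small error a vote among such hypotheses is optimal up to a constant factor [Han16]. The one-inclusion algorithm [HLW94] also runs in polynomial time, and its expected error is within a factor $e=2.718\ldots$ of the optimum for every class and sample size [ADDST24].

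We prove that, under the randomized Exponential Time Hypothesis, **the best factor attainable in polynomial time is exactly $e$**. For every efficient learner there are classes on which it does essentially no better than a coin, while the best rule errs with probability about $1/(2e)$. We also prove that **no efficient learner is within any constant factor of the optimal number of examples**, uniformly over the target error. For error $1/2-\gamma$, the factor lost is of order $1/\gamma$.

Earlier gaps between efficient and unrestricted PAC learning [DGR00, BKST25] concern classes whose tables are far too large for the learner to read. Dughmi and Pour [DP26] compare a learner with the best rule for a fixed distribution, and prove a barrier for learners that make few calls to an oracle. Our learner may read the whole class and take slightly superpolynomial time.

The constant $e$ has a simple source. If a distribution is carried by $t$ points, then $m$ examples leave an expected mass of at most $t/(em)$ unseen. A diffuse distribution leaves almost everything unseen. We build a class whose functions are grouped by algebraic curves. Only one curve supports a distribution that is both diffuse and confusing, and this curve encodes part of a satisfying assignment. A rule that knows the curve needs to pay only for the concentrated distributions. On the other hand, examples from the diffuse distribution can be simulated without the assignment. A learner that does well on them therefore gives information about it.

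The simulation follows the "MPC in the head" idea of Ishai et al. [IKOS07]. It uses packed secret sharing [FY92] and bivariate consistency checks [BGW88]. The use of functions in the class as random tests comes from [MR17]. Our application has two further requirements. First, about $d$ shares on one curve must certify the assignment, while any $d$ of them can be simulated. Second, many additional shares off the curve, which serve as negative examples, must reveal nothing.

Section 2 defines the model and recalls the upper bounds. Section 3 gives the reduction and ends with the main results, Theorems 3 and 4.

## 2 PAC Learning of an Explicit Class

A *class* is a nonempty set $C\subseteq\{0,1\}^X$, where $X$ is a finite point space. Its table has size $n=|X||C|$. For a field $\mathbb F$, we write $\mathbb F[Y]_{<d}$ for the polynomials of degree less than $d$. The *individual degree* of a polynomial in $Y,Z$ is the larger of its degrees in these two variables. For $B\subseteq\mathbb F$, let $\Pi_B(Y)=\prod_{\beta\in B}(Y-\beta)$.

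### 2.1 The Learning Model

A *learning rule* for $C$ is an arbitrary randomized map from samples to hypotheses $h\in\{0,1\}^X$. A sample consists of $m$ independent points from a distribution $\mathcal D$, labeled by a target $c\in C$. The *error* of $h$ is $\Pr_{x\sim\mathcal D}[h(x)\ne c(x)]$. A *learning algorithm* receives the table of $C$ as well as the sample. It may toss coins of rational bias.

**Definition 1:**

1. The *risk* $R^{\mathcal A}(C,m)$ is the supremum, over $c$ and $\mathcal D$, of the expected error of $\mathcal A$ on $m$ examples. $R(C,m)$ is the least risk of a learning rule for $C$.
2. The *sample complexity* $m^{\mathcal A}(C,\varepsilon)$ is the least $m_0$ such that $R^{\mathcal A}(C,m)\le\varepsilon$ for all $m\ge m_0$. Likewise, $m(C,\varepsilon)$ is the least $m$ with $R(C,m)\le\varepsilon$.
3. A learning algorithm is *fast* if it runs in time $n^{O((\log n)^{1/7})}\operatorname{poly}(m)$.

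Every polynomial-time algorithm is fast. We equip algorithms with a clock, so that they produce some output in time even on invalid inputs.

The *randomized Exponential Time Hypothesis* (rETH) asserts that, for some $\delta>0$, no bounded-error algorithm decides 3-SAT on $N$ variables in time $O(2^{\delta N})$.

### 2.2 The One-Inclusion Algorithm

Let $Q$ be a multiset of $m+1$ points. A *completion rule* for $Q$ gives a randomized prediction for each member of $Q$ from the labels of the other $m$ members. Its *loss* is the maximum, over $c\in C$, of its error probability on a uniformly chosen member. A rule of least loss can be found by linear programming.

To predict at $x$, the one-inclusion algorithm OI lets $Q$ consist of $x$ and the sample points. It then applies a least-loss rule chosen as a function of $Q$ alone. It runs in polynomial time.

**Theorem 1:** ([HLW94, ADDST24]) For every $C$, every $m$ and every $0<\varepsilon<1/2$,
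$$R^{\rm OI}(C,m)\le e\,R(C,m),\qquad m^{\rm OI}(C,\varepsilon)\le\frac{m(C,\varepsilon)}{\varepsilon(1-2\varepsilon)}.$$

**Proof:** By exchangeability, the risk of OI is at most the largest loss of its completion rules. Given $Q$, consider the completion rule that draws $m$ times, with replacement, from the labeled members and applies an optimal learning rule. This is the optimal rule under the uniform distribution on $Q$, conditioned on the test member not being drawn. The conditioning event has probability $(m/(m+1))^m>1/e$, so the loss is at most $eR(C,m)$.

Let $v$ be the VC-dimension of $C$. We may assume $v\ge1$. Haussler, Littlestone and Warmuth show that every $Q$ has a completion rule of loss at most $v/(m+1)$. Hence $m^{\rm OI}(C,\varepsilon)\le v/\varepsilon$. Random labels on a shattered set give $R(C,m)\ge(1-m/v)/2$, so $m(C,\varepsilon)\ge(1-2\varepsilon)v$. □

## 3 Satisfiability is Reducible to Nearly Optimal Learning

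All parameters are determined by a large integer $g$:
$$\kappa=g^{20},\quad N=\kappa^4,\quad d=g\kappa,\quad k=g^2,\quad D=d+3\kappa,\quad t=d+4\kappa .$$
Let $\mathbb F$ be a field of characteristic two with $N\le|\mathbb F|<2N$. Fix disjoint subsets $A_1,\dots,A_g,I$ of $\mathbb F$ with $|A_r|=\kappa$ and $|I|=k\kappa=gd$. The members of $A=A_1$ are called *blocks*, and those of $I$ are called *parties*. Fix a block $\alpha_0$. Let $L_\alpha$, for $\alpha\in A$, be the Lagrange basis polynomials of $A$.

A *curve* is a tuple $P=(P_1,\dots,P_k)\in(\mathbb F[Y]_{<d})^k$. Using a basis of $\mathbb F$ over $\mathbb F_2$, we identify curves with strings of $b=kd\log_2|\mathbb F|$ bits.

Two constants, $\Delta$ and $\theta$, appear below, and $g$ is assumed large in terms of them. Constants in bounds on size and time may depend on them. Constants in expressions $O(1/g)$ are absolute.

### 3.1 Reductions into Block Systems

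**Definition 2:** The *Exclusion Problem* is the following search problem.

*Instance:* A 3-CNF formula on $N=g^{80}$ variables, each occurring at most $\Delta$ times, that has exactly one satisfying assignment; and a list of $b$ distinct variables. Let $P^*$ be the curve given by the values of these variables in that assignment.

*Task:* Output any curve other than $P^*$.

The next lemma uses a pruning argument familiar from the study of approximable sets [BKS95].

**Lemma 1:** Suppose that, for every $\Delta$, the Exclusion Problem can be solved in time $2^{O(g^{79})}$ with failure probability at most $2^{1-N}$. Then rETH is false.

**Proof:** We use two published results. If 3-SAT on formulas with at most one solution has randomized $O(2^{\delta N})$-time algorithms for all $\delta>0$, then so does 3-SAT [CIKP08]. Also, for every $\delta>0$ there is a $\Delta$ such that a 3-CNF formula can be rewritten, in time $2^{\delta N}\operatorname{poly}(N)$, as a disjunction of at most $2^{\delta N}$ 3-CNF formulas on the same variables, with at most $\Delta$ occurrences per variable in each [IPZ01].

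It therefore suffices, for each $\Delta$, to find a unique solution in time $2^{o(N)}$. Adding variables forced to zero makes their number an 80th power.

We maintain a list of prefixes, one of which belongs to the solution. At each stage we extend every prefix by one bit in both ways. While the list has more than $\sum_{i<b}\binom Ni$ members, it shatters some $b$ coordinates by Sauer's lemma [Sau72]. We find these by exhaustive search, solve the Exclusion Problem for them, and delete the prefixes that display the excluded pattern. This deletes at least one prefix, and it keeps the correct one unless the subroutine fails. At the end we test all remaining strings.

The number of calls and the additional work are $2^{O(b\log N)}=2^{o(N)}$. □

We next express the formula by one polynomial identity for each pair of blocks. The entries of a vector in $\mathbb F[T]^\omega$ are called its *components*.

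**Lemma 2:** From an instance of the Exclusion Problem one can compute, in polynomial time, affine maps
$$\Gamma_\alpha:\mathbb F^{n_0}\to(\mathbb F[T]_{<\ell})^\omega\qquad(\alpha\in A),$$
where $n_0=O(\kappa^3)$, $\ell=\Theta(\kappa^2)$, and $\omega=O(g^3\kappa)$ is a multiple of $\kappa$. Among the components are ones named $f_\beta,f'_\beta,f''_\beta$ for $\beta\in A$, and $p_{l,s}$ for $1\le l\le k$ and $0\le s<d$. The following properties hold.

1. The coordinates of $w$ appear among the coefficients of $\Gamma_\alpha(w)$, in places independent of $\alpha$.
2. There are $w_\alpha$, $\alpha\in A$, such that the vectors $v^\alpha=\Gamma_\alpha(w_\alpha)$ satisfy
$$f_\beta(v^\alpha)\,f'_\alpha(v^\beta)=f''_\beta(v^\alpha)\qquad\text{for all }\alpha,\beta\in A.\tag{1}$$
3. In every such solution, $\sum_s p_{l,s}(v^{\alpha_0})Y^s=P^*_l(Y)$ for all $l$.

**Proof:** Treat each variable $z$ as an unknown in $\mathbb F$, so that its literals have values $z$ and $1-z$. Give the literals of each clause weights in $\mathbb F$ that sum to one, treating all but the last as unknowns. For each occurrence of a literal impose the equation
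$$\text{weight}\cdot(1-\text{value of the literal})=0 .$$
The satisfying assignment extends to a solution. Conversely, in any solution each clause has a literal of value one. Replacing non-Boolean variables by arbitrary bits then satisfies the formula. By uniqueness, all variables are Boolean and form the satisfying assignment.

Put $\kappa^3$ variables in each block, with the $b$ listed variables in $\alpha_0$. The *type* of a clause is the list of blocks of its variables. Distribute the clauses of each type, with their weights, as evenly as possible among the blocks. Only $O(\kappa^2)$ types involve a given block $\beta$. Hence at most $\Delta\kappa^2+O(\kappa^2)$ equations have their weight in $\alpha$ and their variable in $\beta$. Add trivial equations so that each ordered pair of blocks has the same number $\ell_0=\Theta(\kappa^2)$.

Index these equations by a set $E\subseteq\mathbb F$ of size $\ell_0$. Let $f_\beta(v^\alpha)$ and $f'_\alpha(v^\beta)$ be the polynomials of degree less than $\ell_0$ that interpolate their first and second factors. The equations hold exactly when the product of these polynomials equals $\Pi_E(T)q_{\alpha\beta}(T)$ for some $q_{\alpha\beta}$ of degree less than $\ell_0$. Add the coefficients of $q_{\alpha\beta}$ to the unknowns of block $\alpha$, and set $f''_\beta(v^\alpha)=\Pi_Eq_{\alpha\beta}$ and $\ell=2\ell_0$.

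Let $w_\alpha$ list the unknowns of block $\alpha$, padded to a common length. They fit in $O(\kappa)$ further components, which gives property 1. For block $\alpha_0$, let each $p_{l,s}$ be the linear combination of listed variables that assembles the corresponding coefficient of $P^*$. For other blocks, let it be zero. Finally, pad with zero components. □

### 3.2 Reducing Block Systems into a Class

A *share* is a triple $(i,u,w)\in I\times\mathbb F^k\times\mathbb F^{n_0}$. Its *party* is $i$, its *position* is $(i,u)$, and its *vector* is
$$v=\sum_{\alpha\in A}L_\alpha(i)\,\Gamma_\alpha(w).$$
The share *lies on* the curve $P$ if $u=P(i)$.

**Definition 3:** A *test* $\sigma$ consists of a polynomial $H_\sigma(i,u,v;\,j,u',v')$ and two sets $A_\sigma,B_\sigma\subseteq\mathbb F\setminus I$. We use the following $O(g^3)$ tests.

1. *Degree tests.* Split the components into groups of $\kappa$. For each group $v_0,\dots,v_{\kappa-1}$, take
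$$H_\sigma=\sum_{s<\kappa}v_sj^s,\qquad A_\sigma=\emptyset,\quad B_\sigma=A.$$
2. *The product test.* Take
$$H_\sigma=\sum_{\alpha,\beta\in A}L_\alpha(i)L_\beta(j)\bigl(f_\beta(v)f'_\alpha(v')-f''_\beta(v)\bigr),\qquad A_\sigma=B_\sigma=A.$$
3. *Curve tests.* For each $l\le k$ and $r\le g$, take
$$H_\sigma=\sum_{s<d}p_{l,s}(v)j^s-u'_l,\qquad A_\sigma=\{\alpha_0\},\quad B_\sigma=A_r.$$

For a curve $P$ and a vector-valued polynomial $v(Y)$, write
$$\widehat H_\sigma(Y,Z)=H_\sigma\bigl(Y,P(Y),v(Y);\,Z,P(Z),v(Z)\bigr).$$
If $v$ has degree less than $d'$ in $Y$, where $d'\ge d$, then $\widehat H_\sigma$ has individual degree less than $d'+\kappa$.

We regard the following polynomials as functions of a position $(Y,U)$:
$$V=\Bigl\{q_0(Y)+\sum_{l=1}^kU_l\,q_l(Y)\;:\;q_0\in\mathbb F[Y]_{<D},\ q_1,\dots,q_k\in\mathbb F[Y]_{<\kappa}\Bigr\}.$$
Along any curve they have degree less than $D$. Away from the curve they have $k\kappa$ further degrees of freedom, which will accommodate the negative examples. Let $V_T$ be the same space with coefficients in $\mathbb F[T]_{<2\ell}$.

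**Definition 4:** Consider shares equipped, for each test $\sigma$, with two *masks*
$$\rho_\sigma\in\Pi_{B_\sigma}V_T,\qquad\tau_\sigma\in\Pi_{A_\sigma}V_T .$$
An ordered pair $(x,x')$ of these, with positions $(i,u)$ and $(j,u')$, *passes* if for every $\sigma$,
$$H_\sigma(i,u,v;\,j,u',v')=\rho_\sigma(j,u')+\tau'_\sigma(i,u)\quad\text{in }\mathbb F[T].\tag{2}$$
Here primed objects belong to $x'$. The point space $X$ consists of all $x$ for which $(x,x)$ passes, and a dummy point $\bot$ that lies on no curve.

**Lemma 3:** Suppose that $t$ points with distinct parties lie on a curve $P$, and that all ordered pairs of them pass. Then $P=P^*$.

**Proof:** Let $J$ be the set of their parties, and let $L'_j$, for $j\in J$, be its Lagrange basis. Let $w(Y)$ and $v(Y)$ be the polynomials of degree less than $t$ that interpolate the $w$-entries and the vectors of the points.

Fix a test $\sigma$. Let $\rho_i$ and $\tau_i$ be the masks of party $i$ after the substitution $U=P(Y)$. They have degree less than $t$. Let $G_\sigma(Y,Z)$, of individual degree less than $t$, interpolate the left side of (2) on $J\times J$. By (2) and uniqueness of interpolation,
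$$G_\sigma(Y,Z)=\sum_{i\in J}L'_i(Y)\rho_i(Z)+\sum_{j\in J}\tau_j(Y)L'_j(Z).\tag{3}$$
In particular, $G_\sigma$ vanishes on $A_\sigma\times B_\sigma$.

For a degree test, $G_\sigma=\sum_sv_s(Y)Z^s$, and each $\tau_j$ has degree less than $D$. By (3), $G_\sigma(Y,\beta)$ has degree less than $D$ for each of the $\kappa$ elements $\beta\in A$. Inverting a Vandermonde matrix shows that each $v_s$ has degree less than $D$.

Thus $v$, and hence $w$ by Lemma 2, has degree less than $D$. The polynomial $\sum_\alpha L_\alpha(Y)\Gamma_\alpha(w(Y))$ then has degree less than $t$, so it equals $v(Y)$. This gives $v(\alpha)=\Gamma_\alpha(w(\alpha))$ for each block. Also, every $\widehat H_\sigma$ has individual degree less than $t$, so it equals $G_\sigma$.

The product test now says that the $w(\alpha)$ solve (1). By Lemma 2, the curve tests say that $P_l$ and $P^*_l$ agree on $A_1\cup\dots\cup A_g$. This set has $d$ elements, so $P=P^*$. □

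The functions of the class will check (2) at a single value of $T$, which keeps their number small. Let $\mathbb K$ be the extension of $\mathbb F$ of degree $kd+1$. For each curve $P$ choose $\zeta_P\in\mathbb K$, uniformly and independently.

**Definition 5:** Let $x$ and $x'$ lie on $P$.

1. The *restriction* $x|_P$ consists of the position of $x$, its vector, and its masks after the substitution $U=P(Y)$. The *fingerprint* $x^P$ results from the further substitution $T=\zeta_P$.
2. The points are *$P$-compatible* if either $x|_P=x'|_P$, or their parties differ and they pass in both orders.
3. Their fingerprints *agree* if either $x^P=x'^P$, or their parties differ and all equations (2) hold at $T=\zeta_P$ in both orders. This depends only on the fingerprints.
4. The curve $P$ is *accidental* for the pair if the fingerprints agree but the points are not $P$-compatible.

**Definition 6:** Take a curve $P$ and, for each party $i$, the fingerprint $\pi_i$ of some point of party $i$ on $P$. Suppose that these fingerprints agree pairwise. Define $c(x)=1$ exactly when $x$ lies on $P$ and $x^P$ is one of the $\pi_i$. The class $C$ consists of all functions so obtained.

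**Lemma 4:** The table of $C$ can be constructed in time $2^{O(g^{69}\log g)}$. With probability at least $1-2^{-N}$, every pair of points has fewer than $2N$ accidental curves.

**Proof:** The space $V$ has dimension $O(g^2\kappa)$, so a point is described by $O(g^5\kappa^3)$ elements of $\mathbb F$. A fingerprint is described by $O(g^4\kappa)$ elements of $\mathbb K$, hence by $O(g^7\kappa^2)$ elements of $\mathbb F$. A member of $C$ is therefore described by $O(g^9\kappa^3)=O(g^{69})$ elements of $\mathbb F$. Exhaustive enumeration gives the table.

Fix two points on $P$ that are not $P$-compatible. Their fingerprints can agree only if $\zeta_P$ is a root of a certain nonzero polynomial of degree less than $2\ell$. This polynomial depends only on $P$ and the two points. There are $2^b$ curves and $|\mathbb K|\ge4\ell\,2^b$. By independence, a given pair has $2N$ or more accidental curves with probability at most $(2^b\cdot2\ell/|\mathbb K|)^{2N}\le2^{-2N}$. There are at most $2^N$ pairs. □

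**Lemma 5:** Let $P$ and $(\pi_j)$ define a member of $C$, and let $x$ be a point of party $i$ on $P$. If $x^P$ agrees with $t$ of the $\pi_j$, then $x^P=\pi_i$.

**Proof:** We may assume that none of the $t$ parties is $i$. For a degree test, subtract the equations for $(x^P,\pi_j)$ and $(\pi_i,\pi_j)$. The two sides of the result are polynomials in $j$ of degree less than $t$. They agree at $t$ values, so they are identical. The left side has degree less than $\kappa$ and the right side vanishes on $A$. Hence both are zero.

It follows that $x^P$ and $\pi_i$ have the same vector. They also have the same position. For any test, the equations in the two orders now show that their corresponding masks agree at $t$ values. So these masks are equal. □

### 3.3 Learning with Knowledge of the Curve

For $\lambda>0$ define
$$\psi(\lambda)=\max_{0\le y\le1}\ \min\{ye^{-\lambda y},\,1-y\}.$$
Note that $\psi(\lambda)\le1/(e\lambda)$.

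**Lemma 6:** Suppose that every pair has fewer than $2N$ accidental curves, and let $d/g\le m\le gd$. There is a learning rule for $C$ that, on $m$ examples from any target and distribution, has error at most $\psi(m/d)+O(1/g)$ with probability $1-O(1/g)$.

**Proof:** Split the sample into $S_1$, of size $m_1=m-g^4$, and $S_2$, of size $g^4$. Let $S^+$ be the set of positive points in $S_1$. Let $\mathcal P$ be the set of curves $P$ such that the points of $S^+$ lie on $P$ and are pairwise $P$-compatible. The rule lists the following hypotheses.

- The constant function $1$.
- The function $h_0$. It accepts $x$ if, for every $P\in\mathcal P$, the point $x$ lies on $P$ and $x|_P=x'|_P$ for some $x'\in S^+$.
- Two functions $h_P$ and $h'_P$, for $P=P^*$ and for every $P$ that is accidental for a pair in $S^+$. Both reject points off $P$. For $x$ on $P$, compare $x^P$ with the fingerprints of the points of $S^+$ on $P$. The function $h_P$ accepts if $x^P$ equals one of them, and $h'_P$ accepts if $x^P$ agrees with all of them.

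The rule outputs a listed hypothesis with the fewest errors on $S_2$. The list has polynomial size in $g$ and is independent of $S_2$. By Hoeffding's inequality, with probability $1-O(1/g)$ all its empirical errors are within $1/g$ of the true errors. So it suffices to exhibit a listed hypothesis with small empirical error.

Fix a target $c$, defined by a curve $P_0$ and fingerprints $(\pi_i)$, and fix a distribution. Let $\mu$ be the mass of the positive points, and put
$$\nu=\max_{0\le y\le\mu}ye^{-m_1y/t}.$$
The constant $1$ has error $1-\mu$. Moreover,
$$\min\{\nu,1-\mu\}\le\psi(m_1/t)\le\psi(m/d)+O(1/g).$$
The last step holds because $m_1/t=(1-O(1/g))m/d$, and $ye^{-\lambda y}$ has bounded derivative with respect to $\ln\lambda$. It therefore suffices to find a listed hypothesis of empirical error at most $\nu+O(1/g)$.

Call an example of $S_2$ *new* if it is positive and its party does not occur in $S^+$. We prove three claims.

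**Claim (a).** *If some $t$ parties carry all but $\xi$ of the positive mass, then with probability $1-O(1/g)$ the fraction of new examples is at most $\nu+\xi+2/g$.*

Let $\mu_1,\dots,\mu_t$ be the positive masses of these parties. The function $p\mapsto\max_{0\le q\le p}qe^{-m_1q}$ is concave and nondecreasing. By Jensen's inequality, the total mass of those among the $t$ parties that are absent from $S^+$ has mean
$$\sum_i\mu_i(1-\mu_i)^{m_1}\le\nu.$$
Absences of two parties are negatively correlated. The variance is therefore at most $\sum_i\mu_i^2(1-\mu_i)^{m_1}\le1/m_1$. Apply Chebyshev's inequality to $S_1$ and then Hoeffding's inequality to $S_2$.

**Claim (b).** *With probability $1-O(1/g)$ the following implication holds. If $P_0\in\mathcal P$, then all positive points of the whole sample are pairwise $P_0$-compatible, and $h_0$ errs in $S_2$ only on new examples.*

We may draw all $m$ examples first and then select $S_2$ at random among them. Before selecting, we mark some examples. If the positive points are not pairwise $P_0$-compatible, mark one incompatible pair.

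Otherwise, any two positive points $x,x'$ of the same party have the same position and vector. For a curve $P$ through that position, the condition $x|_P=x'|_P$ says that the differences of their masks vanish along $P$. This is a system of homogeneous linear equations in $(1,P_1,\dots,P_k)$ over the field $\mathbb F(T,Y)$. Mark at most $k+1$ such pairs whose equations span the equations of all such pairs.

With probability at least $1-2(k+1)g^4/m$, no marked example enters $S_2$. In the first case, this gives $P_0\notin\mathcal P$. In the second case, every $P\in\mathcal P$ satisfies the marked equations and hence all the equations. Then $h_0$ accepts every positive example of $S_2$ that is not new. It accepts no negative point, since $P_0\in\mathcal P$.

**Claim (c).** *If $P_0\ne P^*$, the following event has probability $O(1/g)$: all pairs of positive sample points with distinct parties pass, and the fraction of new examples exceeds $\nu+2/g$.*

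We use symmetrization, as in [MS65]. The probability is a polynomial with nonnegative coefficients in the masses of the points. Suppose that two positive points in the support have distinct parties and fail to pass in some order. No monomial contains both of their masses. The probability is thus a convex function of the amount of mass moved from one to the other. We can therefore remove one of them from the support without decreasing the probability or changing $\mu$.

Repeat this until no such pair remains. By Lemma 3, the positive mass is then carried by fewer than $t$ parties. Claim (a) with $\xi=0$ applies.

We now combine the claims. The fingerprints of positive points always agree. Hence, if $P_0\notin\mathcal P$, then $P_0$ is accidental for a pair in $S^+$, and both $h_{P_0}$ and $h'_{P_0}$ are listed.

**Case 1**, some $t$ parties carry all but $1/g$ of the positive mass. By (a), the fraction of new examples is at most $\nu+3/g$. If $P_0\in\mathcal P$, use $h_0$ and (b). Otherwise use $h_{P_0}$, which errs in $S_2$ exactly on the new examples.

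**Case 2**, no $t$ parties do so. The function $h'_{P_0}$ accepts every positive point. By Lemma 5, the fingerprint of a negative point on $P_0$ agrees with fewer than $t$ of the $\pi_i$. Such a point is accepted only if $S^+$ misses all the other parties, which has probability at most $(1-1/g)^{m_1}$. So with probability $1-O(1/g)$, the function $h'_{P_0}$ makes no error on $S_2$. It is listed if $P_0=P^*$ or $P_0\notin\mathcal P$. In the remaining case, (b) and (c) bound the empirical error of $h_0$ by $\nu+2/g$.

The exceptional events have total probability $O(1/g)$. □

### 3.4 Simulating the Examples

A *tag* is a pair $(i,y)\in I\times\{0,1\}$. It is *positive* if $y=1$.

**Definition 7:** For a curve $P$ and a set $\Omega$ of tags, the procedure $\mathrm{Gen}(P,\Omega)$ produces one point for each tag. The tag $(i,y)$ receives a share $(i,u,w)$ with $w$ uniform. If $y=1$ then $u=P(i)$; otherwise $u$ is uniform. These choices are independent. The masks are then chosen uniformly among those that make all ordered pairs pass, including each point with itself. If there are no such masks, the procedure aborts.

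Given the shares, (2) is linear in the masks. Thus Gen runs in polynomial time and needs no satisfying assignment.

**Lemma 7:** There are jointly distributed random points $x_{i,y}$, one for each tag, and a random $c\in C$, such that:

1. $c(x_{i,y})=y$ for every tag.
2. For every set $\Omega$ with at most $d$ positive tags, the points indexed by $\Omega$ are within total variation distance $O(1/g)$ of $\mathrm{Gen}(P^*,\Omega)$.

**Proof:** *Positions.* Choose independent uniform $u_i\in\mathbb F^k$. The $k\kappa=|I|$ polynomials
$$Y^s\bigl(U_l-P^*_l(Y)\bigr),\qquad s<\kappa,\ l\le k,$$
belong to $V$ and vanish identically along $P^*$. Consider the square matrix of their values at the positions $(i,u_i)$. Its determinant has degree at most $|I|$ in the $u_i$. It is a nonzero polynomial: split $I$ into $k$ groups of size $\kappa$, and let $u_i-P^*(i)$ be the $l$-th unit vector on group $l$. The matrix then consists of $k$ Vandermonde blocks.

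By the Schwartz–Zippel lemma, the determinant vanishes with probability at most $|I|/|\mathbb F|=O(1/g)$. Condition on its being nonzero. Then we have:

$(*)$ The members of $V$ that vanish identically along $P^*$ take arbitrary values at the positions $(i,u_i)$.

In particular, these positions are off $P^*$. Since $V$ contains $\mathbb F[Y]_{<d}$, its members can also take arbitrary values simultaneously at these positions and at any $d$ positions on $P^*$. Both statements remain true for $\Pi_{A_\sigma}V$ and $\Pi_{B_\sigma}V$, because the multipliers have no roots in $I$.

*Shares.* Take a solution $(w_\alpha)$ of (1). Choose $w(Y)$ uniformly among the polynomials of degree less than $d+\kappa$ with $w(\alpha)=w_\alpha$ for all $\alpha\in A$. Its values at any $d$ parties are independent and uniform. Give $x_{i,1}$ the share $(i,P^*(i),w(i))$. Give $x_{i,0}$ the position $(i,u_i)$ and an independent uniform $w$-entry.

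*Masks.* The polynomial $v(Y)=\sum_\alpha L_\alpha(Y)\Gamma_\alpha(w(Y))$ has degree less than $d+2\kappa$. Fix a test $\sigma$, and form $\widehat H_\sigma$ from $v$ and $P^*$. It has individual degree less than $D$, and it vanishes on $A_\sigma\times B_\sigma$ by Lemma 2. Divide it by $\Pi_{B_\sigma}(Z)$. The remainder has degree less than $|B_\sigma|$ in $Z$, so it vanishes identically whenever $Y\in A_\sigma$. Hence
$$\widehat H_\sigma=\Pi_{B_\sigma}(Z)\,Q_1(Y,Z)+\Pi_{A_\sigma}(Y)\,Q_2(Y,Z),$$
where $Q_1,Q_2$ have individual degree less than $D$ and coefficients in $\mathbb F[T]_{<2\ell}$. Give $x_{i,1}$ the masks
$$\rho_\sigma=\Pi_{B_\sigma}(Y)Q_1(i,Y),\qquad\tau_\sigma=\Pi_{A_\sigma}(Y)Q_2(Y,i).$$
Equation (2) now holds for all pairs of positive points.

For the other pairs, apply $(*)$ to each power of $T$ separately. Give each negative point the mask $\tau_\sigma=0$, and a mask $\rho_\sigma$ that vanishes along $P^*$ and satisfies (2) for the pairs of negative points. Then add, to the two masks of each positive point, polynomials that vanish along $P^*$ and make (2) hold for its pairs with negative points.

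Finally we randomize the masks, again separately for each test and each power of $T$. Choose a uniform $M\in\Pi_{A_\sigma}V\otimes\Pi_{B_\sigma}V$, viewed as a function of two positions. For the point at position $z$, add $M(z,\cdot)$ to $\rho_\sigma$ and subtract $M(\cdot,z)$ from $\tau_\sigma$. This preserves (2).

All pairs pass, so the fingerprints of the $x_{i,1}$ define a function $c\in C$ with curve $P^*$. The $x_{i,0}$ are off this curve. This proves the first assertion.

*Distribution.* Let $z,z'$ range over the positions indexed by $\Omega$. Consider any solution $(\rho_z,\tau_z)$ of the homogeneous mask equations $\rho_z(z')+\tau_{z'}(z)=0$. Choose $\chi_z\in\Pi_{A_\sigma}V$ and $\chi'_z\in\Pi_{B_\sigma}V$ that equal $1$ at $z$ and $0$ at the other positions of $\Omega$. Then
$$M=\sum_z\chi_z\otimes\rho_z-\sum_{z'}\tau_{z'}\otimes\chi'_{z'}-\sum_{z,z'}\rho_z(z')\,\chi_z\otimes\chi'_{z'}$$
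satisfies $M(z,\cdot)=\rho_z$ and $M(\cdot,z)=-\tau_z$. So the linear map from $M$ to the changes in these masks is onto the space of homogeneous solutions. The masks indexed by $\Omega$ are therefore uniform among the solutions of (2), as in Gen. The shares also have the distribution used in Gen, apart from our conditioning on the determinant. □

Fix a learning algorithm $\mathcal A$ and a rational $\theta\in(0,1/2]$. Put
$$m_\theta=\lfloor(1-1/g)\,d/\theta\rfloor .$$

**Definition 8:** A *trial* of the curve $P$ makes $m_\theta+g^4$ independent draws. Each is $\bot$ with probability $1-2\theta$, and otherwise a uniform tag. Let $\Omega$ be the set of tags drawn. Replace each tag $(i,y)$ by its point from $\mathrm{Gen}(P,\Omega)$, labeled $y$, and label $\bot$ by $0$. Run $\mathcal A$ on $C$ and the first $m_\theta$ examples. The trial *succeeds* if Gen does not abort and the hypothesis errs on less than a $\theta-3/g$ fraction of the last $g^4$ examples.

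**Lemma 8:** There is an absolute constant $K_0\ge1$ such that:

1. The trial of some curve succeeds with probability at most $K_0/g$.
2. Suppose that, for every target and distribution, $\mathcal A$ on $m_\theta$ examples has error at most $\theta-5/g$ with probability at least $4K_0/g$. Then the trial of $P^*$ succeeds with probability at least $3K_0/g$.

**Proof:** The number of positive draws has mean at most $d-d/g+g^4$ and variance at most $d$. So it exceeds $d$ with probability $O(1/g)$.

For the first assertion, choose $P$ uniformly. Its values at any $d$ parties are independent and uniform. Up to total variation distance $O(1/g)$, the trial is therefore the same as one in which every $u$ is uniform, whatever the label. We analyze the latter.

Call one of the last $g^4$ draws *fresh* if it is a tag whose party occurs in no other draw. Given the first $m_\theta$ draws, each later draw is a tag with a party outside them with probability at least $2\theta(1-m_\theta/|I|)\ge2\theta-2/g$. The probability that some two later draws share a party is at most $g^8/|I|$. Hence, with probability $1-O(1/g)$, at least $(2\theta-3/g)g^4$ draws are fresh.

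Condition on all the points, all the other labels, and the coins of $\mathcal A$. The labels of the fresh draws remain independent fair bits. By Hoeffding's inequality, the trial succeeds with probability $O(1/g)$. This bound on the average over $P$ holds for some particular $P$.

For the second assertion, take the random points and target of Lemma 7. Let $\mathcal D$ give mass $\theta/|I|$ to each $x_{i,y}$ and mass $1-2\theta$ to $\bot$. The assumption on $\mathcal A$ applies to every outcome of $(c,\mathcal D)$. Averaged over these outcomes, a sample from $(c,\mathcal D)$ is within distance $O(1/g)$ of the examples in a trial of $P^*$. A hypothesis of error at most $\theta-5/g$ has empirical error less than $\theta-3/g$ on $g^4$ further examples with probability $1-O(1/g)$. Choose $K_0$ large enough to cover these losses. □

### 3.5 The Price of Polynomial Time

Lemmas 1, 4, 6 and 8 combine as follows.

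**Theorem 2:** Assume rETH. There is an absolute constant $K$ with the following property. For every fast learning algorithm $\mathcal A$, every rational $\theta\in(0,1/2]$, and infinitely many $g$, there is a class $C$ such that, with $d=g^{21}$ and $\eta=K/g$:

1. For every $m$ between $d/g$ and $gd$, some learning rule on $m$ examples has error at most $\psi(m/d)+\eta$ with probability at least $1-\eta$, for all targets and distributions.
2. For some target and distribution, $\mathcal A$ on $m_\theta$ examples has error at least $\theta-\eta$ with probability at least $1-\eta$.

**Proof:** Let $K$ exceed $5$, $4K_0$ and the constants of Lemma 6. Suppose that the conclusion fails for some $\mathcal A$ and $\theta$ and all large $g$. We solve the Exclusion Problem for an arbitrary $\Delta$.

Construct the class of Definition 6. By Lemmas 4 and 6, it has property 1 with probability at least $1-2^{-N}$. It must then violate property 2, so the assumption in the second part of Lemma 8 holds.

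Run $N^2$ trials of every curve, and output a curve with the fewest successes. By Hoeffding's inequality, with probability at least $1-2^{-N}$ all $2^b$ frequencies are within $K_0/(2g)$ of their expectations. By Lemma 8, the output then differs from $P^*$.

Since $\log n=O(g^{69}\log g)$ and $69\cdot8/7<79$, the total time is $2^{O(g^{79})}$. By Lemma 1 this contradicts rETH. □

Together with Theorem 1, the next theorem identifies the best approximation factor for the risk.

**Theorem 3:** Assume rETH, and let $a<e$. No fast learning algorithm satisfies $R^{\mathcal A}(C,m)\le a\,R(C,m)$ for all $C$ and $m$.

**Proof:** Apply Theorem 2 with any $\theta$, and take $m=m_\theta$. Then $R^{\mathcal A}(C,m)\ge\theta-o(1)$, while $R(C,m)\le d/(em)+2\eta=\theta/e+o(1)$. □

Since $\theta$ is arbitrary, the factor $e$ is lost at arbitrarily small error levels too. To state the result for sample complexity, let $z=(1-\varepsilon)/\varepsilon$ and put
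$$\Lambda(\varepsilon)=\begin{cases}e&\text{if }z\ge e,\\ z/\ln z&\text{if }1<z<e.\end{cases}$$

**Theorem 4:** Assume rETH, and let $\mathcal A$ be a fast learning algorithm.

1. For every $0<\varepsilon<1/2$ and $a<\Lambda(\varepsilon)$, there is a class with $m^{\mathcal A}(C,\varepsilon)>a\,m(C,\varepsilon)$.
2. For infinitely many $m$, there are a class $C$ and an $\varepsilon<1/2$ with $m(C,\varepsilon)\le m$ and $m^{\mathcal A}(C,\varepsilon)\ge m^{1.04}$.

**Proof:** Let $\lambda_0=1/(\varepsilon\Lambda(\varepsilon))$. We claim that $ye^{-\lambda_0y}\le\varepsilon$ for $0\le y\le1-\varepsilon$. If $z\ge e$, this follows from $ye^{-\lambda_0y}\le1/(e\lambda_0)$. Otherwise $\lambda_0(1-\varepsilon)=\ln z<1$, so the function increases on this interval and ends at $(1-\varepsilon)/z=\varepsilon$. It follows that $\psi(\lambda)<\varepsilon$ for every $\lambda>\lambda_0$.

Choose $\lambda>\lambda_0$ and a rational $\theta\in(\varepsilon,1/2]$ with $1/(\theta\lambda)>a$. For large $g$, Theorem 2 gives $m(C,\varepsilon)\le\lceil\lambda d\rceil$ and $m^{\mathcal A}(C,\varepsilon)>m_\theta$. This proves the first assertion.

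For the second, we have $\psi(\lambda)\le1/2-\lambda/16$ whenever $\lambda\le1$. Indeed, only $y\le1/2+\lambda/16$ needs checking, and for such $y$,
$$ye^{-\lambda y}\le\bigl(\tfrac12+\tfrac\lambda{16}\bigr)e^{-\lambda/2}\le\bigl(\tfrac12+\tfrac\lambda{16}\bigr)\bigl(1-\tfrac\lambda3\bigr)\le\tfrac12-\tfrac\lambda{16}.$$
Apply Theorem 2 with $\theta=1/2$. Set $m=\lceil d^{0.96}\rceil$, $\lambda=m/d$ and $\varepsilon=1/2-\lambda/32$. Since $\eta=Kd^{-1/21}=o(\lambda)$, for large $g$ we obtain $m(C,\varepsilon)\le m$ and $m^{\mathcal A}(C,\varepsilon)>m_\theta\ge m^{1.04}$. □

Theorem 2 holds with high probability on both sides. The same proof therefore gives Theorem 4 for the usual $(\varepsilon,\delta)$ sample complexity, with any fixed $0<\delta<1$.

For $\varepsilon=1/2-\gamma$ with $0<\gamma\le1/6$, we have $\Lambda(\varepsilon)\ge z/(z-1)\ge1/(4\gamma)$. Theorems 1 and 4 thus place the best polynomial-time factor for $m(C,\varepsilon)$ between $1/(4\gamma)$ and $3/(2\gamma)$. We have not determined its exact value.
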